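\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\e}{\varepsilon}
\newcommand{\vs}{\varsigma}

\begin{document}
\title{\Large\bf The sharp loss of finitely many adjoint equations in the maximum principle for delayed forward-backward systems}
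\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Li's maximum principle for delayed forward-backward control systems replaces the derivative $f_{zz}$ of the generator by $\|f_{zz}\|_\infty$. We determine how much of the resulting loss can be recovered with $m$ scalar backward equations. The equations may be anticipated and nonlinear, and may be followed by continuous pathwise operations and one conditional expectation. They must be triangular and H\"older stable in the control. The loss is the $L^1$ excess over the exact second-order adjoint process, in the worst case over all admissible controls. For an explicit scalar system with delay $\delta$ and horizon $T\in(\delta,2\delta]$, the least possible loss is exactly
\[
\frac{(T-\delta)^3}{3(2m+1)^2},\qquad m=0,1,2,\dots,
\]
and Li's process attains it for $m=0$. Thus no finite system of this kind is exact. For every system with scalar noise and bounded control domain that satisfies Li's assumptions, we construct maximum principles with loss $O(m^{-2})$.

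\medskip
\noindent{\bf Key words:} Delayed forward-backward systems; global stochastic maximum principle; second-order adjoint process; lower bound; Borsuk--Ulam theorem.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 60H10, 49K45, 41A46.

\section{Introduction}

Fix $0<\delta<T$, a nonempty subset $U$ of a Euclidean space, and a one-dimensional Brownian motion $W$ with augmented natural filtration $(\F_t)$. Put $X(t)=(x(t),x(t-\delta))\in\R^{2n}$ and $\mu(t)=u(t-\delta)$. We study the system
\begin{equation}\label{sys}
\left\{\begin{aligned}
dx(t)&=b(t,X(t),u(t),\mu(t))\,dt+\sigma(t,X(t),u(t),\mu(t))\,dW(t),\\
dy(t)&=-f(t,X(t),y(t),z(t),u(t),\mu(t))\,dt+z(t)\,dW(t),\qquad t\in[0,T],\\
y(T)&=h(X(T)),\qquad x=\xi\ \text{ and }\ u=\gamma\ \text{ on }[-\delta,0],
\end{aligned}\right.
\end{equation}
with $y$ scalar. The set $\Uad$ consists of the progressively measurable $U$-valued controls for which $\sup_t|u(t)|$ has all moments. The coefficients may also depend on $\tilde x(t)=\int_{-\delta}^0e^{\kappa\theta}x(t+\theta)d\theta$, as in Li \cite{Li}. Indeed, $\tilde x$ can be appended to the state, because $\tilde x'(t)=x(t)-e^{-\kappa\delta}x(t-\delta)-\kappa\tilde x(t)$.

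\medskip
{\bf Problem (O).} Minimize $J(u)=y(0)$ over $u\in\Uad$.
\medskip

When $U$ is not convex, the maximum principle for this problem involves a second-order adjoint process. We ask how many backward stochastic differential equations (BSDEs) are needed to produce it.

Without delay, finitely many suffice. Peng \cite{Peng} used two BSDEs for additive costs. Hu \cite{Hu} did the same for recursive costs, with a Hamiltonian in which $z$ is shifted. Liu and Tang \cite{LT} extended Hu's theorem to evolution equations.

With delay, the first-order adjoint equation is an anticipated BSDE; see Peng and Yang \cite{PY} and Chen and Wu \cite{CW}. At second order, Meng and Shi \cite{MS} used finitely many equations, but required the solution of one of them to vanish. Meng, Shi, Wang and Zhang \cite{MSWZ} removed this requirement by means of backward Volterra equations, which are continuous families of BSDEs. Guatteri and Masiero \cite{GM} used operator-valued equations instead. These second-order results concern additive costs. Finite-dimensional approximation of the delayed state itself was studied by Federico and Tankov \cite{FT}.

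Li \cite{Li} obtained a global maximum principle for Problem (O). For reasons of integrability, that proof bounds $f_{zz}$ by $\|f_{zz}\|_\infty$, and then removes the square of the martingale integrand through an energy identity. The resulting Hamiltonian only majorizes the spike derivative of $J$, and it can accept a control that a spike improves at first order (Remark \ref{rem:false}). We show that some loss is unavoidable for a broad class of finite adjoint systems, and we compute its size. We know of no earlier lower bound of this kind.

An \emph{$m$-scheme} (Definition \ref{def:scheme}) solves $m$ scalar, possibly anticipated, BSDEs. It then applies a continuous pathwise operation and takes one conditional expectation. Forward equations are not counted. The BSDEs must be triangular and must depend H\"older continuously on the control. The \emph{loss} of a scheme is the $L^1$ distance from its output $\Pi$ to the exact second-order process $\cP$, maximized over all admissible controls, optimal or not. Each scheme with $\Pi\ge\cP$ gives a maximum principle. Our results are collected in Theorem \ref{main}:
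\begin{itemize}
\item[(i)] For the autonomous system \eqref{ex}, whose control domain is finite, every $m$-scheme has loss at least of order $m^{-2}$. If $T\le2\delta$, the least loss among schemes with $\Pi\ge\cP$ equals $(T-\delta)^3/(3(2m+1)^2)$. Without the constraint $\Pi\ge\cP$ it is half of this.
\item[(ii)] For that system and $T\le 2\delta$, Li's second-order process is the output of an optimal $0$-scheme with $\Pi\ge\cP$.
\item[(iii)] For every system satisfying Assumption \ref{A} with $U$ bounded, there are $m$-schemes with $\Pi\ge\cP$ and loss $O(m^{-2})$. They are exact if the state is not delayed or if $f$ is affine in $(y,z)$. The obstruction in (i) therefore needs both the delay and the nonlinear recursion.
\end{itemize}

The difficulty in the lower bound is that a BSDE carries a random variable backward in time, and a random variable has infinitely many degrees of freedom. We apply the Borsuk--Ulam theorem for each $\omega$ to find two opposite bang-bang paths that give the backward variables the same value. A random sign then selects one of the two paths. The scheme cannot detect when this sign becomes known, whereas $\cP$ depends on $f_{zz}$ at that moment. The sphere of bang-bang paths is taken from the Hobby--Rice theorem \cite{HR,Pi76}, and its use for lower bounds follows the theory of widths \cite{DHM,Pi85}.

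The difficulty in the upper bound is that the variational flow is as rough as Brownian motion in its starting time. We factor the flow so that only an absolutely continuous part is discretized, and apply Li's energy identity to the residual alone.

Section \ref{s2} fixes notation. Section \ref{s3} identifies $\cP$, and Section \ref{s4} defines schemes. Section \ref{s5} treats the example, and Section \ref{s6} gives the general construction. The main theorem is stated in Section \ref{s7}.

\section{Preliminaries}\label{s2}

We work throughout under the hypotheses of \cite{Li}.

\begin{assumption}\label{A}
The function $\xi$ is continuous and $\gamma$ is bounded and measurable. The coefficients are Borel and of class $C^2$ in $\Theta=(X,y,z)$. The derivatives $\partial b,\partial\sigma,\partial f$ and $\partial^2b,\partial^2\sigma,\partial^2f,\partial^2h$ in the state variables are bounded. At $\Theta=0$ we have $|b|+|\sigma|+|f|\le C(1+|u|+|\mu|)$.
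\end{assumption}

Write $\E_t=\E[\,\cdot\,|\F_t]$ and let $\|\cdot\|_\beta$ be the norm of $L^\beta(\Omega)$. For a process $\phi$, let $|\phi|_r$ be the pathwise $L^r(0,T)$ norm, with $|\phi|_\infty=\sup_t|\phi(t)|$. Let $\bL^r$ be the space of progressively measurable $\phi$ with $\||\phi|_r\|_\beta<\infty$ for all $\beta<\infty$, with the topology given by these norms. Let $\bS\subset\bL^\infty\times\bL^2$ consist of the pairs whose first component is c\`adl\`ag. For random variables, $O(\cdot)$ and $o(\cdot)$ are meant in every $L^\beta$, $\beta<\infty$. Objects depending on a parameter are taken jointly measurable.

We use three standard estimates, for $\beta\ge2$. If $w\in\bL^\infty$ vanishes on $[-\delta,0]$, and its drift and diffusion coefficients are bounded by $C(|w(t)|+|w(t-\delta)|)$ plus $|\phi(t)|$ and $|\psi(t)|$ respectively, then
\begin{equation}\label{F}
\||w|_\infty\|_\beta\le C_\beta\||\phi|_1+|\psi|_2\|_\beta .
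\end{equation}
If $(Y,Z)\in\bS$ solves a BSDE whose drift is bounded by $C(|Y|+|Z|)+|\phi|$, then
\begin{equation}\label{B}
\||Y|_\infty+|Z|_2\|_\beta\le C_\beta\||Y(T)|+|\phi|_1\|_\beta .
\end{equation}
Moreover, a Lipschitz BSDE is uniquely solvable in $\bS$ when its terminal value has all moments and its generator at the origin lies in $\bL^1$; see \cite{BDHPS}. Finally, the dual form of Doob's inequality gives, for every measurable $\phi$,
\begin{equation}\label{D}
\Big\|\int_0^T\E_s|\phi(s)|\,ds\Big\|_\beta\le\beta\||\phi|_1\|_\beta .
\end{equation}

\section{The variational equations and the exact Hamiltonian}\label{s3}

This section provides the benchmark against which losses are measured. It has the expected form: the shift of $z$ is Hu's \cite{Hu}, and the definition of $\cP$ by a conditional quadratic form follows \cite{DM,FHT}; see also \cite{LT}. We include a proof because we need an equality in the presence of pointwise delays.

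Fix any $u\in\Uad$. Coefficients and their derivatives are evaluated along $u$ and its trajectory unless other arguments are shown. Let $d\Gamma=\Gamma(f_y\,dt+f_z\,dW)$ with $\Gamma(0)=1$, so that $\Gamma,\Gamma^{-1}\in\bL^\infty$. The row vectors $(p,q)\in\bS$ solve
\begin{equation}\label{p}
\begin{aligned}
p(t)={}&\Gamma(T)h_x+1_{\{t<T-\delta\}}\E_{T-\delta}\lambda-\int_t^Tq\,dW\\
&+\int_t^T\big\{pb_x+q\sigma_x+\Gamma f_x+1_{\{s<T-\delta\}}\E_s\eta(s+\delta)\big\}ds,
\end{aligned}
\end{equation}
where $x_\delta$ denotes the delayed argument, $\lambda=\Gamma(T)h_{x_\delta}$ and $\eta=pb_{x_\delta}+q\sigma_{x_\delta}+\Gamma f_{x_\delta}$. This equation is solved backward on intervals of length $\delta$, using \eqref{B} and \eqref{D}. Put
\[
\iota(s)=1_{\{s<T-\delta\}}\big(\eta(s+\delta)-\E_s\eta(s+\delta)\big).
\]

\begin{lemma}\label{dual}
Let $t\ne T-\delta$, $\phi\in\bL^1$ and $\psi\in\bL^2$. Suppose that $w\in\bL^\infty$ vanishes before $t$, put $\mathbf w=(w,w(\cdot-\delta))$, and let $dw=(\partial b\,\mathbf w+\phi)ds+(\partial\sigma\,\mathbf w+\psi)dW$ on $[t,T]$. Then
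\begin{align*}
\Gamma(T)\partial h\,\mathbf w(T)+\int_t^T\Gamma f_X\mathbf w\,ds
={}&p(t)w(t)+\int_t^T(p\phi+q\psi)ds+\int_t^T\{qw+p(\partial\sigma\,\mathbf w+\psi)\}dW\\
&+(\lambda-\E_{T-\delta}\lambda)w(T-\delta)+\int_t^T\iota w\,ds .
\end{align*}
The last three terms have zero conditional mean given $\F_t$.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $pw$. The process $p$ jumps by $-\E_{T-\delta}\lambda$ at $T-\delta$, and the drift of $pw$ is
\[
-\Gamma f_X\mathbf w+p\phi+q\psi+\eta(s)w(s-\delta)-1_{\{s<T-\delta\}}\E_s[\eta(s+\delta)]w(s).
\]
After a shift of time, the last two terms integrate to $\int_t^T\iota w\,ds$. Now add $\lambda w(T-\delta)$ to both sides.
\end{proof}

For $t\in[0,T]$, let $\Phi(s,t)\in\R^{n\times n}$ and $Y(s,t),Z(s,t)\in\R^{1\times n}$ vanish for $s<t$. Form the stacked matrices $\cX(s,t)=(\Phi(s,t);\Phi(s-\delta,t))$ and $D=(\cX;Y;Z)$. For $s\in[t,T]$ the variational equations are
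\begin{equation}\label{var}
\left\{\begin{aligned}
d\Phi&=\partial b\,\cX\,ds+\partial\sigma\,\cX\,dW,&\Phi(t,t)&=I_n,\\
-dY&=\partial f\,D\,ds-Z\,dW,&Y(T,t)&=\partial h\,\cX(T,t).
\end{aligned}\right.
\end{equation}
It\^o's formula gives
\begin{equation}\label{GY}
d(\Gamma Y)=-\Gamma f_X\cX\,ds+\Gamma(Z+f_zY)\,dW .
\end{equation}
Hence $\Gamma(t)Y(t,t)=p(t)$ for $t\neq T-\delta$, by Lemma \ref{dual}. For two triples $D,D'$ of this shape set
\[
\cB(D,D')=\Gamma(T)\cX(T)^\top\partial^2h\,\cX'(T)+\int_0^T\big\{\cX^\top(p\,\partial^2b+q\,\partial^2\sigma)\cX'+\Gamma D^\top\partial^2f\,D'\big\}ds .
\]
The \emph{exact second-order process} is
\begin{equation}\label{P}
\cP(t)=\cP^u(t)=\E_t\,\cB\big(D(\cdot,t),D(\cdot,t)\big).
\end{equation}
For $v,v'\in U$, put $\Delta\sigma=\sigma(t,X(t),v,v')-\sigma(t)$ and define $\Delta b$ likewise. For a symmetric matrix process $\Pi$, define
\begin{align*}
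\cH_\Pi(t,v,v')={}&p\Delta b+(q-f_zp)\Delta\sigma+\tfrac12\Delta\sigma^\top\Pi(t)\Delta\sigma\\
&+\Gamma\big\{f(t,X,y,z+\Gamma^{-1}p\Delta\sigma,v,v')-f(t)\big\}.
\end{align*}

\begin{proposition}\label{exact}
For almost every $t_0$ the following holds. If $v\in\Uad$, and $u^\e$ equals $v$ on $[t_0,t_0+\e)$ and $u$ elsewhere, then
\begin{equation}\label{exp}
J(u^\e)-J(u)=\E\int_0^T\cH_\cP(s,u^\e(s),u^\e(s-\delta))\,ds+o(\e).
\end{equation}
Consequently, if $u$ is optimal and $\Pi\ge\cP$, then for each $v\in U$,
\begin{equation}\label{MP}
\cH_\Pi(t,v,\mu(t))+1_{\{t<T-\delta\}}\E_t\cH_\Pi(t+\delta,u(t+\delta),v)\ge0\quad\text{a.e., a.s.}
\end{equation}
\end{proposition}

\begin{proof}
Put $t_1=t_0+\delta$, and let $i,j$ range over the indices in $\{0,1\}$ for which $t_i<T$. Take $t_0$ such that each of these times differs from $T-\delta$ and is a Lebesgue point of $\cP:[0,T]\to L^2(\Omega)$. Let $\e$ be small, $E_i=[t_i,t_i+\e)$ and $E=\bigcup_iE_i$. Hats denote differences between the trajectories of $u^\e$ and $u$. Evaluate $\Delta\sigma(s)$ at $(u^\e(s),u^\e(s-\delta))$, and put
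\[
\zeta_i(s)=\int_0^s1_{E_i}\Delta\sigma\,dW,\qquad\pi=(0,0,\Gamma^{-1}p\Delta\sigma).
\]

{\bf Step 1: first-order decomposition.}
Since $\int_E|z|\,ds\le\sqrt{2\e}\,|1_Ez|_2=o(\sqrt\e)$, estimates \eqref{F} and \eqref{B} give $|\hat x|_\infty+|\hat y|_\infty+|\hat z|_2=O(\sqrt\e)$. Let $R_f$ be the increment of $f$ between the two controlled trajectories, minus $\partial f\,\hat\Theta$. Define $R_b,R_\sigma,R_h$ in the same way. Taylor's formula off $E$ and the Lipschitz bounds on $E$ give
\[
|R_b|_1+|R_\sigma-\Delta\sigma|_2+|R_h|=O(\e),\qquad|R_f|_1=o(\sqrt\e).
\]
Write $\Phi^i=\Phi(\cdot,t_i)$, and similarly for the other flows. Set
\[
\bar x=\sum_i\Phi^i\zeta_i,\quad\bar X=\sum_i\cX^i\zeta_i,\quad\bar y=\sum_iY^i\zeta_i,\quad\bar z=\sum_i(Z^i\zeta_i+1_{E_i}Y^i\Delta\sigma).
\]
By the product rule,
\begin{align*}
d\bar x&=\Big(\partial b\,\bar X+\sum_i1_{E_i}\partial\sigma\,\cX^i\Delta\sigma\Big)ds+\Big(\partial\sigma\,\bar X+\sum_i1_{E_i}\Phi^i\Delta\sigma\Big)dW,\\
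-d\bar y&=\Big(f_X\bar X+f_y\bar y+f_z\bar z-\sum_i1_{E_i}(f_zY^i+Z^i)\Delta\sigma\Big)ds-\bar z\,dW .
\end{align*}
The difference $\bar X-(\bar x,\bar x(\cdot-\delta))$ is uniformly $O(\sqrt\e)$. It vanishes off $E+\delta$, and in particular at $T$. We also have
\[
\sup_{E_i}|\Phi^i-I_n|=O(\sqrt\e),\qquad\sup_{E_i}|Y^i-\Gamma^{-1}p|=o(1),\qquad|1_ED^i|_2=o(1).
\]
Thus \eqref{F} gives $|\hat x-\bar x|_\infty=O(\e)$, and \eqref{B} gives $|\hat y-\bar y|_\infty+|\hat z-\bar z|_2=o(\sqrt\e)$. It follows that
\begin{equation}\label{dec}
\Big|\hat\Theta-\pi-\sum_iD^i\zeta_i(T)\Big|_2+\Big|\hat X(T)-\sum_i\cX^i(T)\zeta_i(T)\Big|=o(\sqrt\e).
\end{equation}

{\bf Step 2: expansion of the cost.}
It\^o's formula for $\Gamma\hat y$ and Lemma \ref{dual} with $w=\hat x$ give
\[
\hat y(0)=\E\Big[\Gamma(T)R_h+\int_0^T(pR_b+qR_\sigma+\Gamma R_f)\,ds\Big].
\]
On $E$, the integrand differs from $\cH_0(s,u^\e(s),u^\e(s-\delta))$ by at most $C(|p|+|q|)|\hat X|+C\Gamma|\hat\Theta-\pi|$. By \eqref{dec} and the Cauchy--Schwarz inequality, this bound has integral $o(\e)$ over $E$.

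Off $E$ and at $T$, the remainders are quadratic forms in $\hat\Theta$ or $\hat X$. Their matrices are bounded and converge in measure to one half of the Hessians along $u$. By \eqref{dec} and dominated convergence, these terms contribute
\[
\tfrac12\sum_{i,j}\E\big[\zeta_i(T)^\top\cB(D^i,D^j)\zeta_j(T)\big]+o(\e).
\]
For $i\le j$ we may replace $\cB(D^i,D^j)$ by its conditional expectation at time $t_j+\e$. By continuity of martingales we may then condition at $t_j$ instead, with error $o(\e)$. The off-diagonal terms now vanish. The diagonal terms become $\frac12\E\int_{E_i}\Delta\sigma^\top\cP(t_i)\Delta\sigma\,ds$. The Lebesgue point property yields \eqref{exp}.

For \eqref{MP}, use the spike with value $v$ on an event $A\in\F_{t_0}$, leaving $u$ unchanged off $A$. Divide \eqref{exp} by $\e$, and take $t_0$ to be also an $L^1(\Omega)$-Lebesgue point of the left side of \eqref{MP} with $\Pi=\cP$. Since $A$ is arbitrary, this proves \eqref{MP} for $\Pi=\cP$. Finally, $\cH_\Pi\ge\cH_\cP$.
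\end{proof}

\section{Finite adjoint schemes}\label{s4}

Formula \eqref{P} uses a separate BSDE for every starting time $t$. We now define what it means to use only $m$ of them. From here on $U$ is bounded, and
\[
\mathbf d(u,u')=\operatorname*{ess\,sup}_\omega\operatorname{Leb}\{t:u(t,\omega)\ne u'(t,\omega)\}.
\]

\begin{definition}\label{def:scheme}
Let $m\ge0$. An \emph{$m$-scheme} for \eqref{sys} assigns to each $u\in\Uad$:
\begin{itemize}
\item progressively measurable maps $g^u,\tilde g^u:\Omega\times[0,T]\times\R^m\times\R^m\to\R^m$;
\item $\F_T$-measurable vectors $G^u,\tilde G^u\in\R^m$ with all moments;
\item a continuous map $\Psi^u$ from $\bS$ to the symmetric-matrix-valued functions in $L^1([0,T]\times\Omega)$, whose values need not be adapted.
\end{itemize}
Its \emph{output} is $\Pi^u(t)=\E_t[\Psi^u(P^u,Q^u)(t)]$, where $(P^u,Q^u)\in\bS$ solves
\begin{equation}\label{sch}
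\begin{aligned}
P(t)={}&G^u+1_{\{t<T-\delta\}}\E_{T-\delta}\tilde G^u-\int_t^TQ\,dW\\
&+\int_t^T\big\{g^u(s,P(s),Q(s))+1_{\{s<T-\delta\}}\E_s\tilde g^u(s+\delta,P(s+\delta),Q(s+\delta))\big\}ds .
\end{aligned}
\end{equation}
We require three properties.
\begin{itemize}
\item[(S1)] \emph{Triangularity.} The coordinates are divided into ordered blocks. Block $i$ of $g^u$ depends only on the blocks $\le i$ of $(P,Q)$, and is Lipschitz in block $i$ with a deterministic constant. Substitution into $g^u$ and into $\tilde g^u$ is continuous from $\bS$ to $\bL^1$.
\item[(S2)] \emph{Pathwise dependence.} For $u,u'\in\Uad$, let $\Omega_t$ be the event that $(u,y,z)=(u',y',z')$ a.e.\ on $[0,t]$. Up to null sets, $(g^u,\tilde g^u)=(g^{u'},\tilde g^{u'})$ on $\Omega_t\times[0,t]$, and $(G^u,\tilde G^u)=(G^{u'},\tilde G^{u'})$ on $\Omega_T$. Also $\Psi^u(P,Q)=\Psi^{u'}(P',Q')$ on the part of $\Omega_T$ where the paths of $(P,Q)$ and $(P',Q')$ agree.
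\item[(S3)] \emph{Stability.} There is $\alpha>0$ such that $\|P^u(t)-P^{u'}(t)\|_\beta\le C_\beta\,\mathbf d(u,u')^\alpha$ for all $u,u',t$ and $\beta<\infty$.
\end{itemize}
The scheme is \emph{majorizing} if $\Pi^u\ge\cP^u$ a.e., a.s., for every $u$. Its \emph{loss} is
\[
\sup_{u\in\Uad}\E\int_0^T|\Pi^u(t)-\cP^u(t)|\,dt .
\]
\end{definition}

A scheme may be tailored to the system at hand. Condition (S2) allows any number of forward equations, Lebesgue integrals and It\^o integrals: stopping at the first time the inputs differ shows that these operations respect it. Its purpose is to keep further conditional expectations from being hidden in the data. Condition (S1) allows generators that are quadratic in earlier blocks of $Q$, as in \cite{Hu}. By Proposition \ref{exact}, every majorizing scheme gives the maximum principle \eqref{MP}.

\begin{lemma}\label{wp}
Assume {\rm(S1)} and add a process $\phi\in\bL^1$ to the drift in \eqref{sch}. The equation has a unique solution in $\bS$. It depends continuously on $\phi\in\bL^1$ and on $G^u,\tilde G^u\in\bigcap_{\beta<\infty}L^\beta$.
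\end{lemma}

\begin{proof}
Proceed backward over intervals of length $\delta$. On each interval the anticipated term is already known, and by \eqref{D} it depends continuously in $\bL^1$ on the solution at later times. Solve the blocks in order. Each is a Lipschitz BSDE, and \eqref{B} together with the continuity in (S1) gives continuous dependence.
\end{proof}

The following observation will verify (S3) for our schemes. By \eqref{F} and \eqref{B}, uniformly in $u$ and $u'$,
\[
|x-x'|_\infty+|y-y'|_\infty+|z-z'|_2=O(\mathbf d(u,u')^{1/2}).
\]
The first and second derivatives of $b,\sigma,f$ are bounded, and so is $\partial^2h$. With primes denoting evaluation along $u'$, we get
\begin{equation}\label{stab}
|\partial b-\partial b'|_2+|\partial\sigma-\partial\sigma'|_2+|\partial f-\partial f'|_2+|\partial h-\partial h'|=O(\mathbf d(u,u')^{1/2}).
\end{equation}

\section{Analysis of the term $f_{zz}Z^2$: an example}\label{s5}

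Let $n=1$, $U=\{0,1\}\times\{0,1\}\times\{-1,0,1\}$ and $\varphi(z)=\sqrt{1+z^2}-1$. Consider
\begin{equation}\label{ex}
\left\{\begin{aligned}
dx(t)&=u_1(t)\,dW(t),&&x=0\text{ on }[-\delta,0],\\
dy(t)&=-\{u_2(t)\varphi(z(t))+u_3(t)x(t-\delta)\}dt+z(t)\,dW(t),&&y(T)=0 .
\end{aligned}\right.
\end{equation}
Assumption \ref{A} holds, and $0\le f_{zz}\le\|f_{zz}\|_\infty=1$. Here $\Phi(s,t)=1_{\{s\ge t\}}$ and $\Gamma$ is a martingale. Let $\tilde\E$ denote expectation under the measure with density $\Gamma(T)$, for which $\tilde W=W-\int_0^\cdot f_z\,ds$ is a Brownian motion. Equations \eqref{var} and \eqref{P} become
\begin{equation}\label{exP}
\chi(t):=\int_{(t+\delta)\wedge T}^Tu_3\,ds=Y(t,t)+\int_t^TZ(s,t)\,d\tilde W(s),\qquad
\cP(t)=\Gamma(t)\,\tilde\E_t\int_t^Tf_{zz}Z(s,t)^2ds .
\end{equation}

\begin{proposition}\label{exup}
For each $m\ge0$, system \eqref{ex} has a majorizing $m$-scheme with loss at most $\frac{(T-\delta)^3}{3(2m+1)^2}$. For $m=0$ its output is $\E_t[\Gamma(T)\chi(t)^2]$. There is also an $m$-scheme with loss at most $\frac{(T-\delta)^3}{6(2m+1)^2}$.
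\end{proposition}

\begin{proof}
Let $r=(T-\delta)/(2m+1)$ and $c_l=T-2lr$ for $0\le l\le m$. Put $Q_0=0$, and for $1\le l\le m$ solve
\[
-dP_l=(1_{\{s\ge c_l\}}u_3+f_zQ_l)\,ds-Q_l\,dW,\qquad P_l(T)=0 .
\]
Given $t$, let $c_l$ be a node nearest to $t+\delta$. Put $\rho(t)=\chi(t)-\int_{c_l}^Tu_3\,ds$ and
\[
\Psi(t)=\Gamma(T)\Big\{\int_t^Tf_{zz}Q_l^2\,ds+2\rho(t)\int_t^Tf_{zz}Q_l\,d\tilde W+\rho(t)^2\Big\}.
\]
The map $\Psi$ is continuous and (S1), (S2) hold. Condition (S3) follows from \eqref{stab} and \eqref{B}.

On $[t,T]$, the integrand of $\rho(t)$ with respect to $\tilde W$ is $Z(\cdot,t)-Q_l$. By the It\^o isometry,
\[
\Pi(t)-\cP(t)=\Gamma(t)\,\tilde\E_t\Big[\rho(t)^2-\int_t^Tf_{zz}\,(Z(s,t)-Q_l(s))^2ds\Big]\in\big[0,\ \Gamma(t)\tilde\E_t[\rho(t)^2]\big].
\]
We have $|\rho(t)|\le|t+\delta-c_l|$, and $\rho(t)=0$ for $t\ge T-\delta$. The loss is therefore at most $(2m+1)r^3/3$. If the last term $\rho(t)^2$ in $\Psi$ is halved, then $|\Pi(t)-\cP(t)|\le\frac12\Gamma(t)\tilde\E_t[\rho(t)^2]$, which gives the second bound.
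\end{proof}

\begin{remark}\label{rem:Li}
For \eqref{ex}, the second-order process of \cite[Section 7]{Li} is $\E_t[\Gamma(T)\chi(t)^2]$. We check this in the notation of that paper. There $C=0$, $\lambda^0=0$ and $\eta^0=(0,\Gamma u_3,0)^\top$, and only the third row of $A$ is nonzero. The only nonzero second-order source is $\tilde{\mathcal A}_5$. Hence all second-order unknowns vanish except the pair $(\tilde P_{10},\tilde Q_{10})$. For $s\le\theta$, the only nonzero entry of $\tilde P_{10}(\theta,s)$ is the $(2,2)$ entry $\E_s[\Gamma(\theta)u_3(\theta)]u_3(s)$. Extend it symmetrically, apply $\E_t$ and integrate over $[t+\delta,T]^2$ to obtain the stated formula.
\end{remark}

\begin{proposition}\label{low}
Let $m\ge0$ and $\ell_0=\min\{\delta,T-\delta\}$. Every $m$-scheme for \eqref{ex} has loss at least $\frac{\ell_0^3}{6(2m+1)^2}$. Every majorizing $m$-scheme has loss at least $\frac{\ell_0^3}{3(2m+1)^2}$.
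\end{proposition}

\begin{proof}
Fix a scheme and $0<\ell<\ell_0$. Put $\tau=T-\ell$ and $I=[\tau-\delta,T-\delta)\subset[0,T]$. Choose times $T-\delta<s_0<s_1<\cdots$ increasing to $\tau$, and let $K_k=[s_k,s_{k+1})$.

For $a=(a_0,\dots,a_m)$ in the unit sphere $S^m$, divide $[\tau,T]$ from left to right into intervals of lengths $\ell a_0^2,\dots,\ell a_m^2$. Let $e_a$ equal $\operatorname{sgn}a_i$ on the $i$th interval and $0$ on $[0,\tau)$. Then $e_{-a}=-e_a$. Moreover,
\begin{equation}\label{lip}
\operatorname{Leb}\{e_a\ne e_{a'}\}\le C_m|a-a'| .
\end{equation}
Indeed, each division point moves by at most $2\ell|a-a'|$, and $|a_i|\le|a_i-a_i'|$ whenever the signs differ. For an $\F_\tau$-measurable $S^m$-valued $a$, consider the admissible control
\[
u^a=\Big(0,\ \sum_{k\text{ even}}1_{K_k},\ e_a\Big).
\]
We use the superscript $a$ in place of $u^a$. Along all these controls, $x=y=z=0$, $\Gamma=1$ and $f_{zz}=u_2$. By (S2), they share the same generators $g,\tilde g$ on $[0,\tau]$.

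{\bf Step 1: two opposite controls with the same backward variables.}
Equation \eqref{sch} has no anticipated term on $[T-\delta,T]$. Given $a$ and $a'$, multiply the difference of their equations on $[\tau,T]$ by the indicator of $\{a=a'\}\in\F_\tau$. Using (S2) and \eqref{B} block by block, we find
\begin{equation}\label{loc}
(P^a,Q^a)=(P^{a'},Q^{a'})\quad\text{on }\{a=a'\}\times[\tau,T].
\end{equation}
By (S3), \eqref{lip} and Kolmogorov's criterion, the field $P^a(\tau)$ indexed by deterministic $a\in S^m$ has a continuous version $F(a,\omega)$. By \eqref{loc}, $P^a(\tau)=F(a(\omega),\omega)$ for finitely valued random $a$. Uniform approximation and (S3) extend this identity to every $\F_\tau$-measurable $a$.

The map $F(\cdot,\omega):S^m\to\R^m$ is continuous. By the Borsuk--Ulam theorem, the compact set $\{a:F(a,\omega)=F(-a,\omega)\}$ is nonempty; for $m=0$ this is trivial. The Kuratowski--Ryll-Nardzewski theorem provides an $\F_\tau$-measurable selection, which we call $a$ from now on. Thus
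\begin{equation}\label{BU}
P^a(\tau)=P^{-a}(\tau).
\end{equation}

{\bf Step 2: the scheme cannot detect when a sign is revealed.}
For each $k$, express a uniform random variable as a function of $W(s_{k+1})-W(s_k)$. Its binary digits give independent symmetric signs $\vs_{k,1},\vs_{k,2},\dots$, which are independent of $\F_{s_k}$. The conditional Bessel inequality gives $\sum_j|\E_{T-\delta}[\vs_{k,j}V]|^2\le\E_{T-\delta}|V|^2$ for $V\in L^2$. By density,
\begin{equation}\label{bes}
\E_{T-\delta}[\vs_{k,j}V]\to0\ \text{ in }L^1\text{ as }j\to\infty,\qquad\text{for every }V\in L^1 .
\end{equation}
We claim that the outputs $\Pi^{\vs_{k,j}a}$ converge in $L^1(I\times\Omega)$, as $j\to\infty$, to a limit $\bar\Pi$ that does not depend on $k$.

Write $\vs=\vs_{k,j}$. For any pair $V^\pm$ put $V^\vs=\frac12(V^++V^-)+\frac\vs2(V^+-V^-)$. By \eqref{loc} and \eqref{BU}, $P^{\vs a}(\tau)=P^{\pm a}(\tau)$. Hence the solutions for $\vs a$, $a$ and $-a$ coincide on $[T-\delta,\tau]$.

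Let $R_j^\pm\in\bS$ equal $(P^{\vs a},Q^{\vs a})$ on $[0,T-\delta)$ and $(P^{\pm a},Q^{\pm a})$ on $[T-\delta,T]$. Then $(P^{\vs a},Q^{\vs a})=R_j^\pm$ on the event $\{\vs=\pm1\}$. Put $V^\pm(s)=\tilde g^{\pm a}(s,P^{\pm a}(s),Q^{\pm a}(s))$. By (S2), $R_j^\pm$ solves the equation of Lemma \ref{wp} with the fixed data $g^{\pm a}$, $1_{[0,\tau)}\tilde g^a$ and $G^{\pm a}$, and with
\[
\tilde G=\E_{T-\delta}\Big[\tfrac12(\tilde G^a+\tilde G^{-a})+\tfrac\vs2(\tilde G^a-\tilde G^{-a})\Big],\qquad\phi(s)=1_I(s)\,\E_s[V^\vs(s+\delta)] .
\]
By \eqref{bes}, the terms containing $\vs$ tend to zero in $L^1(\Omega)$ and $L^1(I\times\Omega)$ respectively. They are dominated by $\E_{T-\delta}|\tilde G^a-\tilde G^{-a}|$ and $\E_s|V^+(s+\delta)-V^-(s+\delta)|$. In view of \eqref{D}, the convergence therefore holds in the topologies of Lemma \ref{wp}. Hence $R_j^\pm\to R^\pm$ in $\bS$, with limits independent of $k$.

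By (S2), the functional for the control $u^{\vs a}$ equals $\Psi^{\pm a}(R_j^\pm)$ on $\{\vs=\pm1\}$. Continuity of $\Psi^{\pm a}$ and \eqref{bes} now prove the claim, with
\[
\bar\Pi(t)=\tfrac12\E_t\big[\Psi^a(R^+)(t)+\Psi^{-a}(R^-)(t)\big],\qquad t\in I .
\]

{\bf Step 3: the exact process does detect it.}
For $t\in I$ put
\[
\chi_a(t)=\int_{t+\delta}^Te_a\,ds,\qquad\Sigma(t)=\E_t[\chi_a(t)^2],\qquad\theta_k(t)=\E|\chi_a(t)-\E_{s_k}\chi_a(t)|^2 .
\]
The variable $\chi_a(t)$ is bounded by $\ell$ and measurable with respect to $\F_\tau=\bigvee_k\F_{s_k}$. Hence $\int_I\theta_k\,dt\to0$.

For the control $u^{\vs a}$ with $\vs=\vs_{k,j}$, formula \eqref{exP} says that $Z(\cdot,t)$ is the martingale integrand on $[t,T]$ of
\[
\vs\chi_a(t)=\vs\,\E_{s_k}\chi_a(t)+\vs\,\big(\chi_a(t)-\E_{s_k}\chi_a(t)\big).
\]
The first summand is a stochastic integral over $K_k$, because $\vs$ is one. The second has second moment $\theta_k(t)$. Therefore
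\begin{equation}\label{out}
\E\Big[\big(\E_t[\vs\chi_a(t)]\big)^2+\int_{[t,T]\setminus K_k}Z(s,t)^2ds\Big]\le\theta_k(t).
\end{equation}
Now $\cP^{\vs a}(t)=\E_t\int_t^Tu_2Z^2ds$, while $\Sigma(t)=(\E_t[\vs\chi_a(t)])^2+\E_t\int_t^TZ^2ds$. On $K_k$ we have $u_2=0$ for odd $k$ and $u_2=1$ for even $k$. Let $\|\cdot\|$ be the norm of $L^1(I\times\Omega)$. For every $j$, \eqref{out} gives
\[
\|\cP^{\vs a}\|\le\int_I\theta_k\,dt\quad(k\text{ odd}),\qquad\|\cP^{\vs a}-\Sigma\|\le\int_I\theta_k\,dt\quad(k\text{ even}).
\]
Let $j\to\infty$, and then $k\to\infty$ along each parity. The loss is at least $\max\{\|\bar\Pi\|,\|\bar\Pi-\Sigma\|\}\ge\frac12\|\Sigma\|$. If the scheme is majorizing, the even indices give $\bar\Pi\ge\Sigma$, so the loss is at least $\|\bar\Pi\|\ge\|\Sigma\|$.

{\bf Step 4: the constant.}
The function $\chi_a$ has slope $\pm1$ on consecutive intervals of lengths $l_i=\ell a_i^2$, and it vanishes at the right end of $I$. An affine function of slope $\pm1$ has squared $L^2$ norm at least $l^3/12$ on an interval of length $l$. Hence, for every $\omega$,
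\[
\int_I\chi_a^2\,dt\ge\frac13\Big\{\sum_{i<m}2\Big(\frac{l_i}2\Big)^3+l_m^3\Big\}\ge\frac{\ell^3}{3(2m+1)^2}.
\]
The last step is Jensen's inequality for $2m+1$ nonnegative numbers with sum $\ell$. Since $\|\Sigma\|=\E\int_I\chi_a^2\,dt$, it remains to let $\ell\uparrow\ell_0$.
\end{proof}

\section{The decomposition of $(Y,Z)$ for general systems}\label{s6}

We return to \eqref{sys} and first separate the two time variables of $\Phi$. Let $N=\lfloor T/\delta\rfloor$ and $A_{-1}=0$. For $0\le i\le N$, let $A_i$ vanish at negative times and solve
\[
dA_i=\{b_xA_i+b_{x_\delta}A_{i-1}(s-\delta)\}ds+\{\sigma_xA_i+\sigma_{x_\delta}A_{i-1}(s-\delta)\}dW,\qquad A_i(0)=1_{\{i=0\}}I_n .
\]
The matrix $A_0$ is the fundamental solution of a linear equation without delay and with bounded coefficients. Thus it is invertible, and $A_0^{-1}$ and all $A_i$ are bounded in $\bL^\infty$ uniformly in $u$. In the rest of this section $k$ ranges over the integers $k\ge0$ with $t+k\delta\le T$. Define the $\F_{t+k\delta}$-measurable matrices
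\[
B_0(t)=A_0(t)^{-1},\qquad B_k(t)=-A_0(t+k\delta)^{-1}\sum_{j<k}A_{k-j}(t+k\delta)B_j(t)\quad(k\ge1).
\]

\begin{lemma}\label{fac}
We have $\Phi=\sum_k\Phi_k$, where $\Phi_k(s,t)=1_{\{s\ge t+k\delta\}}\sum_{j\le k}A_{k-j}(s)B_j(t)$.
\end{lemma}

\begin{proof}
By construction, $\Phi_0(t,t)=I_n$ and $\Phi_k(t+k\delta,t)=0$ for $k\ge1$. Put $\Phi_{-1}=0$. On $[t,T]$,
\[
d\Phi_k=\{b_x\Phi_k+b_{x_\delta}\Phi_{k-1}(s-\delta,t)\}ds+\{\sigma_x\Phi_k+\sigma_{x_\delta}\Phi_{k-1}(s-\delta,t)\}dW .
\]
Indeed, both sides vanish before $t+k\delta$, and afterwards this follows from the equations for the $A_i$. For the largest $k$ we have $\Phi_k(s-\delta,t)=0$ for all $s\le T$. Hence the sum solves the first equation in \eqref{var}.
\end{proof}

\begin{proposition}\label{up}
Let Assumption \ref{A} hold with $U$ bounded. There is a constant $C$ such that, for every integer $M\ge1$, some majorizing scheme with $m=2n+n(N+1)(M+1)$ has loss at most $CM^{-2}$. Its loss is zero if $f$ is affine in $(y,z)$, or if $b,\sigma,f$ do not depend on the delayed state.
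\end{proposition}

\begin{proof}
{\bf Step 1: the backward equations.}
The first block consists of \eqref{p} and the equation for the martingale $\E_s\lambda$, whose integrand we call $\nu$. The second block has one $\R^{1\times n}$-valued component $(P_{i,c},Q_{i,c})$ for each $0\le i\le N$ and each grid point $c\in\{0,T/M,\dots,T\}$. Its data in \eqref{sch} are
\[
G=\tilde G=0,\qquad g=-\tilde g=1_{\{s\ge c+\delta\}}\eta(s)A_i(s-\delta).
\]
Since $\eta$ is affine in $(p,q)$, (S1) holds. The drift of this component integrates over $[0,T]$ to $\int_c^T\iota A_i\,ds$, which has zero conditional mean given $\F_c$. Hence
\begin{equation}\label{Q}
\int_c^T\iota A_i\,ds=\int_c^TQ_{i,c}\,dW .
\end{equation}
Apply \eqref{stab} and \eqref{F} to $\Gamma$ and the $A_i$, and then \eqref{B} and \eqref{D} to the two blocks in turn. This gives (S3) with $\alpha=1/2$. Here products with $q$ are bounded as in $|q(\partial\sigma-\partial\sigma')|_1\le|q|_2|\partial\sigma-\partial\sigma'|_2$.

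{\bf Step 2: the decomposition.}
Fix $t\ne T-\delta$, and let $c_k$ be the first grid point not smaller than $t+k\delta$. For $s\in[t,T]$ put
\[
S(s)=q\Phi(s,t)+p\,\partial\sigma\,\cX(s,t)+1_{\{s\ge T-\delta\}}\nu(s)\Phi(T-\delta,t)+\sum_k\sum_{j\le k}1_{\{s\ge c_k\}}Q_{k-j,c_k}(s)B_j(t).
\]
This process is adapted because $c_k\ge t+k\delta$. Define
\begin{gather*}
\bar Y(s)=\Gamma(s)^{-1}\Big\{p(t)-\int_t^s\Gamma f_X\cX\,dr+\int_t^sS\,dW\Big\},\qquad\bar Z=\Gamma^{-1}S-f_z\bar Y,\\
\rho(t)=\Gamma(T)\{\partial h\,\cX(T,t)-\bar Y(T)\}.
\end{gather*}
Lemma \ref{dual} with $w=\Phi(\cdot,t)$, Lemma \ref{fac} and \eqref{Q} give
\begin{equation}\label{rho}
\rho(t)=\sum_k\int_{t+k\delta}^{c_k}\iota(s)\Phi_k(s,t)\,ds .
\end{equation}
Let $\Xi=\sup_{k,s,t}|\Phi_k(s,t)|$. Each interval in \eqref{rho} has length at most $T/M$. By the Cauchy--Schwarz inequality and Fubini's theorem,
\begin{equation}\label{rho2}
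\int_0^T|\rho(t)|^2dt\le(N+1)^2\,\Xi^2\,(T/M)^2\,|\iota|_2^2 .
\end{equation}
All moments of $\Xi$ are bounded uniformly in $u$, by its expression in terms of the $A_i$ and $A_0^{-1}$. The same holds for $|\iota|_2$, by \eqref{D} applied to $|\eta|^2$.

{\bf Step 3: the output.}
Write $D(\cdot,t)=\bar D+\tilde D$, where $\bar D=(\cX;\bar Y;\bar Z)$ and $\tilde D=(0;\tilde Y;\tilde Z)$ vanish before $t$. Both $(Y,Z)$ and $(\bar Y,\bar Z)$ satisfy \eqref{GY}. Therefore $\Gamma(s)\tilde Y(s)=\E_s\rho(t)$, and this martingale has integrand $\Gamma(\tilde Z+f_z\tilde Y)$.

The cross term can be computed exactly. Let $F_1,F_2\in\R^n$ be the last two columns of $\bar D^\top\partial^2f$, and put
\[
L(t)=\int_t^T(F_1-f_zF_2)\,ds+\int_t^TF_2\,dW .
\]
The tower property and the It\^o isometry give
\[
\E_t\cB(\bar D,\tilde D)=\E_t\int_t^T\Gamma(F_1\tilde Y+F_2\tilde Z)\,ds=\E_t[L(t)\rho(t)].
\]

For the term that is quadratic in $\tilde D$ we use the energy identity of \cite[Section 6]{Li}. For $w\in\R^n$, the drift of $\Gamma|\tilde Yw|^2$ is $\Gamma(|\tilde Zw|^2-f_y|\tilde Yw|^2)$. With $C_1=1+\|f_y\|_\infty$, It\^o's formula for $e^{C_1s}\Gamma|\tilde Yw|^2$ yields
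\[
\E_t\int_t^T\Gamma\big(|\tilde Yw|^2+|\tilde Zw|^2\big)ds\le e^{C_1T}w^\top\Lambda(t)w,\qquad\Lambda(t)=\E_t[\Gamma(T)^{-1}\rho(t)^\top\rho(t)].
\]
Let $C_0$ be $e^{C_1T}$ times the supremum of the operator norm of the Hessian of $f$ in $(y,z)$. Then $-C_0\Lambda\le\E_t\cB(\tilde D,\tilde D)\le C_0\Lambda$. Define
\[
\Psi(t)=\cB(\bar D,\bar D)+L(t)\rho(t)+\rho(t)^\top L(t)^\top+C_0\Gamma(T)^{-1}\rho(t)^\top\rho(t).
\]
The definitions of $S,\bar Y,\bar Z,\rho$ and $L$ make sense for every $(P,Q)\in\bS$. They make $\Psi$ a polynomial of degree two on $\bS$, which is continuous by the H\"older and Burkholder--Davis--Gundy inequalities, uniformly in $t$. All data are built from forward equations and integrals, so (S2) holds.

We have $\Pi-\cP=C_0\Lambda-\E_t\cB(\tilde D,\tilde D)$, and hence $0\le\Pi-\cP\le2C_0\Lambda$. Taking traces and using \eqref{rho2}, we find that the loss is at most $CM^{-2}$. If $f$ is affine in $(y,z)$, then $C_0=0$. If $b,\sigma,f$ do not depend on the delayed state, then $\iota=0$ and so $\Lambda=0$.
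\end{proof}

\section{Maximum principles with $m$ adjoint equations}\label{s7}

For a given system, let $\cL_m$ be the infimum of the loss over all majorizing $m$-schemes, and let $\cL_m^\circ$ be the infimum over all $m$-schemes.

\begin{theorem}\label{main}
Let Assumption \ref{A} hold with $U$ bounded. For every majorizing scheme, every optimal control $u$ of Problem {\rm(O)} satisfies \eqref{MP} with $\Pi=\Pi^u$. Moreover:
\begin{itemize}
\item[\rm(i)] There are $C$ and $m_0$, depending on the system, such that $\cL_m\le Cm^{-2}$ for $m\ge m_0$. One may take $C=0$ if $f$ is affine in $(y,z)$, or if $b,\sigma,f$ do not depend on the delayed state.
\item[\rm(ii)] For system \eqref{ex} and every $m\ge0$, both $\cL_m$ and $2\cL_m^\circ$ lie between
\[
\frac{\min\{\delta,T-\delta\}^3}{3(2m+1)^2}\qquad\text{and}\qquad\frac{(T-\delta)^3}{3(2m+1)^2}.
\]
In particular, no $m$-scheme outputs $\cP^u$ for all $u$, and the exponent in {\rm(i)} cannot be improved for any $0<\delta<T$.
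\item[\rm(iii)] For system \eqref{ex} with $T\le2\delta$ and every $m\ge0$,
\[
\cL_m=2\cL_m^\circ=\frac{(T-\delta)^3}{3(2m+1)^2},
\]
and both infima are attained. The second-order process of \cite{Li} attains $\cL_0$.
\end{itemize}
\end{theorem}

\begin{proof}
The first assertion is contained in Proposition \ref{exact}. Part (i) follows from Proposition \ref{up}, since trivial equations may be added to a scheme. Parts (ii) and (iii) combine Propositions \ref{exup} and \ref{low} with Remark \ref{rem:Li}.
\end{proof}

\begin{remark}\label{rem:false}
The loss can change the verdict of the maximum principle. Let $T<2\delta$ and $c(t)=(T-\delta-t)^+$, and subtract $\frac12c(t)^2u_1$ from the generator in \eqref{ex}. Take
\[
u=(0,0,\vs1_{[\delta,T]}),\qquad\vs=\operatorname{sgn}\big(W(\delta)-W(T-\delta)\big).
\]
Then $\chi=\vs c$, and $x,y,z,p,q,\cP$ all vanish. By Remark \ref{rem:Li}, Li's second-order process is $c^2$. The Hamiltonian of \cite{Li} is then identically zero, so $u$ satisfies the necessary condition of that paper. However, $\cH_\cP(t,v,v')=-\frac12c(t)^2v_1$. By \eqref{exp}, a spike with $v_1=1$ at almost any $t_0<T-\delta$ lowers the cost at first order.
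\end{remark}

\begin{remark}
The derivative $f_{yy}$ alone also rules out exact schemes. Replace $u_2\varphi(z)$ by $\varphi(y)$ in \eqref{ex}. Steps 1 and 2 of Proposition \ref{low} are unchanged, and now $\cP^{\vs a}(t)=\E_t\int_t^TY(s,t)^2ds$. The part of this integral over $[\tau,T]$ does not depend on $\vs$. For $t\in I$ and $t\le s\le\tau$ we have $Y(s,t)=\E_s[\vs\chi_a(t)]$, so
\[
\int_{s_{k+1}}^\tau\E|\E_s\chi_a(t)|^2ds\le\E\int_t^\tau Y(s,t)^2ds\le T\theta_k(t)+(\tau-s_k)\ell^2 .
\]
Integrate over $t\in I$. The left side is positive for $k=0$, the right side tends to zero as $k\to\infty$, and neither depends on $j$. The exact processes therefore cannot converge to a common limit $\bar\Pi$.
\end{remark}

\begin{remark}
The lower bound concerns the class in Definition \ref{def:scheme}. It makes no assertion about fully coupled adjoint systems, in which the past of $(P,Q)$ enters the generator. Nor does it bound the loss when the supremum is restricted to optimal controls.
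\end{remark}

\end{document}
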